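# Distance Estimation for High-Dimensional Distributions from Inexact Conditional Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, to within $\pm\varepsilon$, of the total variation distance between two distributions on $\{0,1\}^n$ from subcube conditional ($\mathsf{SUBCOND}$) samples. Kumar, Meel and Pote gave an estimator making $\tilde O(n^3/\varepsilon^5)$ queries, and the best bound in the literature is $\tilde O(n^2/\varepsilon^2)$. Both results assume exact conditional samples.

We give an estimator that makes $\tilde O(n/\varepsilon^2)$ queries in two rounds and remains correct when every conditional distribution is perturbed by $\varepsilon^2/(\sqrt n\,\mathrm{polylog}(n/\varepsilon))$ in squared Hellinger distance, and a small fraction of them are arbitrary. In this model the tolerated error is optimal up to logarithmic factors among all polynomial-query algorithms. We also prove that polynomial-query algorithms that condition only on prefixes, as the earlier estimators do, tolerate error at most $\tilde O(\varepsilon^2/n)$.

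## 1 INTRODUCTION

The total variation (TV) distance between distributions $P$ and $Q$ on $\{0,1\}^n$ is
$$d_{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|=1-\sum_x\min(P(x),Q(x)).$$
We want to compute it to within $\pm\varepsilon$, with probability $1-\delta$, when the distributions are available only through samplers.

With ordinary samples this takes $\Omega(2^n/n)$ draws (Valiant and Valiant, 2011). The $\mathsf{SUBCOND}$ oracle is stronger: the algorithm fixes the values of any set of coordinates and receives a complete string drawn from the conditional distribution. Kumar, Meel and Pote (2025) proved that $\tilde O(n^3\log(1/\delta)/\varepsilon^5)$ such queries suffice. (Their Theorem 1.1 displays $\varepsilon^{-4}$, while their abstract and proof give $\varepsilon^{-5}$.) Price et al. (2026) reduced the bound to $\tilde O(n^2\log(1/\delta)/\varepsilon^2)$.

These guarantees require the oracle to be exact. Markov chains, hashing-based samplers and learned models have a bias that repeated queries do not average out. Their answers on different subcubes need not even be consistent with a single distribution.

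We call an oracle *$\eta$-accurate* if its answers are within squared Hellinger distance $\eta$ of the true conditional law, except on an $\eta^2$ fraction of random subcubes, where they are unrestricted (Definition 3.1). An exact oracle is $\eta$-accurate for every $\eta$. Our main result weakens the hypothesis of the theorem of Kumar et al. and also lowers its cost.

**Theorem 1.1.** *There is an absolute constant $c$ such that the following holds. Let $P,Q$ be distributions on $\{0,1\}^n$, let $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$, and suppose both oracles are $\eta$-accurate with*
$$\eta\le\frac{\varepsilon^2}{\sqrt n\,\log^c(8n/\varepsilon)}.$$
*Then $\mathsf{RobustEstimate}$ returns $\kappa$ with $\Pr[|\kappa-d_{TV}(P,Q)|\le\varepsilon]\ge1-\delta$. It makes $\tilde O(n\log(1/\delta)/\varepsilon^2)$ queries, in two rounds.*

The second result shows that this tolerance cannot be improved in our model, and that prefix conditioning cannot attain it.

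**Theorem 1.2.** *There are constants $c_1,c_2>0$ such that the following holds. Let $\varepsilon\le c_1$ and $\ell=\log_2(qn/\varepsilon)\le c_1\sqrt n$. In each setting below, no algorithm making at most $q$ queries estimates TV distance on $\{0,1\}^n$ to within $\pm\varepsilon$ with probability $2/3$.*

*(a) The oracles are $(c_2\varepsilon^2\ell/\sqrt n)$-accurate.*

*(b) The algorithm conditions only on prefixes, and on every prefix of positive mass the oracles have squared Hellinger error at most $c_2\varepsilon^2\ell/n$. The same holds for TV error at most $c_2\varepsilon\ell/n$.*

In the following comparison, the entries marked "at most" come from part (b).

| Estimator | Queries | Squared Hellinger error tolerated |
|---|---|---|
| Kumar et al. (2025) | $\tilde O(n^3/\varepsilon^5)$ | at most $\tilde O(\varepsilon^2/n)$ |
| Adar (2025) | $O(n^2/\varepsilon^4)$ | at most $\tilde O(\varepsilon^2/n)$ |
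| Price et al. (2026) | $\tilde O(n^2/\varepsilon^2)$ | at most $\tilde O(\varepsilon^2/n)$ |
| Theorem 1.1 | $\tilde O(n/\varepsilon^2)$ | $\tilde\Theta(\varepsilon^2/\sqrt n)$ |

Our estimator hides a random set of coordinates of a sample $x$ and scores each oracle on how well its answers predict the hidden values. The difference of the two scores estimates $\log(P(x)/Q(x))$. The main obstacle is that one erroneous answer can contain many unlikely values, and so distort many predictions at once. We prove that, under a random restriction, a true sample seldom contains many more unlikely values than expected. Such answers can therefore be discarded. The remaining bias is governed by the norm of a correlation matrix, which is $\tilde O(\sqrt n)$ on average.

**Organization.** Section 2 reviews earlier work and Section 3 sets up notation and tools. Section 4 presents the estimator, its analysis and its extension to larger alphabets. Section 5 lists open problems. The lower bounds and the longer proofs are in the Appendix.

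## 2 RELATED WORK

Conditional sampling was introduced by Chakraborty et al. (2016) and Canonne, Ron and Servedio (2015). Bhattacharyya and Chakraborty (2018) developed the subcube model. The estimators of Kumar et al. (2025), Adar (2025) and Price et al. (2026) apply the chain rule in a fixed order. They need only the next symbol after a prefix, whereas we use arbitrary subcubes and read whole answers. Price et al. also treat noisy probability vectors, but their noise has mean zero and can be reduced by repetition. The errors we allow are systematic.

Several of our ingredients come from earlier work.

- Averaging the chain rule over orders is due to Uria et al. (2014). Jeon et al. (2025) use shared random masks to estimate likelihood ratios.
- Frongillo et al. (2022) construct proper losses that can be evaluated from samples.
- Lemma 3.2 is a weighted form of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), which Anari et al. (2024) apply to conditional marginal oracles.
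- Adar (2025) controls a surrogate distribution through its KL divergence.
- Price et al. (2026) estimate TV distance by sampling from $(P+Q)/2$ and applying multilevel Monte Carlo (Giles, 2008).
- Discarding samples of large norm is a standard step in robust statistics.

**Lower Bound.** For small constant $\varepsilon$, even exact oracles require $\Omega(n/\log n)$ queries. Kumar et al. derive this from Theorem 11 of Canonne et al. (2020). Hence the query bound of Theorem 1.1 is optimal in $n$ up to logarithmic factors. Our proof of Theorem 1.2(a) adapts the blocks of random linear codes of Anari et al. (2024). Part (b) uses a tree of random signs, as in Adar (2025), and rare branches, as in Price et al. (2026).

## 3 NOTATIONS AND PRELIMINARIES

We work over $\Sigma^n$ for a finite alphabet with $|\Sigma|\ge2$, and put $N=n|\Sigma|$. Logarithms are natural unless a base is shown. Let $d_H^2(D,D')=\sum_y(\sqrt{D(y)}-\sqrt{D'(y)})^2$.

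A *restriction* $\rho=x_S$ fixes the coordinates in $S\subseteq[n]$ to their values in $x$. We write $D(\rho)$ for its mass and $D_\rho$ for the conditional law.

**Definition 3.1.** An oracle for $D$ is a fixed family of distributions $\tilde D_\rho$ on $\Sigma^n$, one for each restriction. A query $\rho$ returns an independent draw from $\tilde D_\rho$. The oracle is *$\eta$-accurate* if, for each $0\le t<n$,
$$\Pr\big[d_H^2(\tilde D_{x_S},D_{x_S})>\eta\big]\le\eta^2,$$
where $x\sim D$ and $S$ is an independent uniform set of size $t$.

Nothing is assumed on subcubes of mass zero. A sampler with TV error $\eta/2$ on every other subcube is $\eta$-accurate. So is one whose probabilities are correct to within factors $1\pm\sqrt\eta$.

A *literal* is a pair $u=(i,\sigma)\in[n]\times\Sigma$. We write $x_u=\mathbf 1[x_i=\sigma]$, and say that $x$ *satisfies* $u$ if $x_u=1$. The literal is *free* if $i\notin S$. Sums over literals range over the free ones unless stated otherwise. For $y\sim D_\rho$, put
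$$p_u=\mathbb E y_u,\qquad p_{uv}=\mathbb E y_uy_v,\qquad C_{uv}=p_{uv}-p_up_v.$$

All parameters are determined by a number $\alpha\in(0,1/2]$, chosen in Section 4.2:
$$\eta=\frac{\alpha}{\sqrt N},\quad K=\Big\lceil\frac N\alpha\Big\rceil,\quad k_0=\Big\lceil\frac1\eta\Big\rceil,\quad b=\lceil100\log K\rceil,\quad H=\sum_{j=1}^n\frac1j\le b.$$
We write $A\lesssim B$ if $A\le b^{O(1)}B$ with an absolute exponent. Note that $b\ge100$ and $e^{-b}\le K^{-100}$.

### 3.1 Random Restrictions

To draw $S\sim\nu$, choose $j\in[n]$ with probability $1/(jH)$, and let $S$ be a uniform set of size $n-j$. If $i_1,\dots,i_n$ is a uniformly random order, then for every function $F$,
$$\mathbb E\sum_{t=0}^{n-1}F(\{i_1,\dots,i_t\},i_{t+1})=H\,\mathbb E_{S\sim\nu}\sum_{i\notin S}F(S,i).\tag{1}$$

In the next two lemmas $D$ is arbitrary, $x\sim D$, $S\sim\nu$, $\rho=x_S$ and $\theta\ge1/K$. Both are proved in Appendix B.

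**Lemma 3.2.** *Let*
$$\Gamma_\theta=\sum_{u,v:\ p_u,p_v\le\theta}\frac{C_{uv}^2}{|C_{uv}|+\theta^2},\qquad \Phi=\sum_{u,v}\frac{C_{uv}^2}{(p_u+1/K)(p_v+1/K)}.$$
*Then $\mathbb E\Gamma_\theta\le8N\theta$ and $\mathbb E\Phi\lesssim N$.*

Let $s_\theta$ be the number of free literals with $x_u=1$ and $p_u\le\theta$. Its mean is at most $N\theta$. The following tail bound is what allows us to discard answers.

**Lemma 3.3.** *If $\tau\ge24bN\theta$, then*
$$\mathbb E\big[s_\theta\mathbf 1[s_\theta>\tau]\big]\lesssim N\theta/\tau,\qquad \mathbb E\big[s_\theta^2\mathbf 1[s_\theta>\tau]\big]\lesssim N\theta.$$

### 3.2 Scoring Samples

For $k\ge2$ let $w_k=1/(k(k-1))$. A literal satisfied by $j$ of $k$ samples receives the score $f_k(x_u,j)$, where
$$f_k(1,j)=(k-1)\mathbf 1[j=0],\qquad f_k(0,j)=-\mathbf 1[j\le1].$$
For $t\in\{0,1\}$, the mean of $f_k(t,\mathrm{Bin}(k,r))$ is
$$\lambda_k(t,r)=(k-1)(1-r)^k-k(1-t)(1-r)^{k-1}.$$
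We use this formula for all $t\in[0,1]$. It is affine in $t$, it vanishes at $r=1$, and
$$\partial_r\lambda_k(t,r)=k(k-1)(1-r)^{k-2}(r-t).\tag{2}$$
Integrating gives
$$0\le\lambda_k(p,r)-\lambda_k(p,p)\le k^2(r-p)^2.\tag{3}$$
Since $\lambda_k(p,p)=-(1-p)^k$ and $\sum_{k>K}w_k=1/K$, summing the power series gives
$$\sum_{k=2}^Kw_k\lambda_k(p,p)\in-p\log p-(1-p)+[0,1/K].\tag{4}$$

## 4 $\mathsf{RobustEstimate}$: AN ESTIMATOR FOR INEXACT ORACLES

Let $g(z)=2/(1+e^{|z|})$. For $2\le k\le K$, let $\bar k=\min(k,k_0)$ and $\tau_k=1000b^2N/(\alpha\bar k)$.

**Algorithm 1: $\mathsf{RobustEstimate}(P,Q,\varepsilon,\delta)$**

1. Run $\mathsf{Core}$ independently $O(\log(1/\delta))$ times. A run whose internal coins call for more than 20 times the expected number of queries returns $0$ instead.
2. Return the median.

**Algorithm 2: $\mathsf{Core}$**

1. Set $J=\lceil\log_2(1/\alpha)\rceil$.
2. For $j=0,\dots,J$, repeat the following $2^{J-j}$ times, and let $\bar Y_j$ be the average of the recorded values.
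   - Choose one of the two oracles by a fair coin and draw an unconditioned sample $x$.
   - Record $\mathsf{Overlap}(x,2^jN)-\mathsf{Overlap}(x,2^{j-1}N)$, omitting the second term if $j=0$.
3. Return $1-\sum_j\bar Y_j$.

**Algorithm 3: $\mathsf{Overlap}(x,m)$**

1. Obtain $(X_1,W_1),\dots,(X_m,W_m)$ from independent calls to $\mathsf{Probe}(x)$.
2. Set $\bar X=\frac1m\sum_jX_j$ and $\mathrm{rad}=\frac{2b^2}{m}\big((\sum_jX_j^2)^{1/2}+\max_jW_j+N\big)$.
3. Return $g\big(H(|\bar X|+\mathrm{rad})\big)$.

**Algorithm 4: $\mathsf{Probe}(x)$**

1. Draw $S\sim\nu$. Independently draw $k\in\{2,\dots,K\}$ with probability $w_k$. With the remaining probability $1/K$, set all scores to zero and return $(0,0)$.
2. For each $D\in\{P,Q\}$:
   - Query $x_S$ to obtain $\bar k$ *pilot* samples. Let $R$ be the set of free literals satisfied by at most $12b$ of them.
   - Query $x_S$ to obtain $k$ *main* samples. Discard each one that satisfies more than $\tau_k$ literals of $R$.
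   - Let $c_u$ count the retained main samples that satisfy $u$. Set $Z^D=\sum_{u\in R}f_k(x_u,c_u)$.
   - Set $A^D=\sum_{u\in R}x_u$ if $k\le k_0$, and $A^D=\sum_{u\in R}x_u\mathbf 1[c_u=0]$ otherwise.
3. Return $X=Z^Q-Z^P$ and $W=k(A^P+A^Q)$.

### 4.1 High-Level Overview

Put $M=(P+Q)/2$, $\mu=\min(P,Q)$ and $\omega=\mu/M$. Then $\omega(x)=g(\log(P(x)/Q(x)))$ and $\mathbb E_M\omega=1-d_{TV}(P,Q)$. The routine $\mathsf{Core}$ estimates this mean by a telescoping sum, using many rough evaluations of $\omega$ and a few precise ones.

The mean score of $\mathsf{Probe}$ defines a surrogate for each distribution. The surrogate has total mass at most one whatever the oracle does, and it is close to the true distribution when the oracle is accurate. Both oracles are scored on the same $S$ and $k$, so most of the variation in their scores cancels.

This cancellation is guaranteed only under the measure $\mu$. To handle strings that are typical for just one distribution, $\mathsf{Overlap}$ uses a confidence radius that is valid for every $x$, and errs towards zero.

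### 4.2 Theoretical Analysis

Say that a random variable $T$ is *$(v,a)$-bounded* if $|T|\le T'+T''$ for nonnegative variables with $\mathbb E T'^2\lesssim v$ and $\mathbb E T''\lesssim a$. We also use this term when $x$ is integrated against the sub-probability measure $\mu$. Throughout, both oracles are $\eta$-accurate.

Theorem 1.1 follows from the next lemma, which we prove afterwards.

**Lemma 4.1.** *For $x\sim M$ and $m\ge N$, the error $\mathsf{Overlap}(x,m)-\omega(x)$ is $(N/m,\sqrt\alpha)$-bounded.*

*Proof of Theorem 1.1.* Suppose first that $\mathsf{Core}$ draws its strings exactly from $M$. By Lemma 4.1, a value recorded at level $j\ge1$ is $(2^{-j},\sqrt\alpha)$-bounded. This also holds for $j=0$, since all recorded values lie in $[-1,1]$.

Such a value can be written as $Y'+Y''$ with $\mathbb E Y'^2\lesssim2^{-j}$ and $\mathbb E|Y''|\lesssim\sqrt\alpha$. Averaging $2^{J-j}$ independent copies gives
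$$\mathbb E|\bar Y_j-\mathbb E\bar Y_j|\lesssim2^{-J/2}+\sqrt\alpha\lesssim\sqrt\alpha.$$
The means telescope to $\mathbb E\,\mathsf{Overlap}(x,2^JN)$. By Lemma 4.1, this differs from $\mathbb E_M\omega$ by $\lesssim\sqrt\alpha$.

Definition 3.1 with $t=0$ shows that the actual law of the strings is within TV distance $\sqrt\eta\le\sqrt\alpha$ of $M$. Coupling the strings one at a time changes each $\bar Y_j$ by at most $2\sqrt\alpha$ in expected absolute value. Since $J\lesssim1$, the expected absolute error of $\mathsf{Core}$ is at most $b^{O(1)}\sqrt\alpha$.

Choose $\alpha=\varepsilon^2/\log^{c'}(4N/\varepsilon)$. Then $b=O(c'\log(4N/\varepsilon))$, so for a large absolute constant $c'$ the expected error is at most $\varepsilon/20$. By Markov's inequality, a run is inaccurate or exceeds its query budget with probability at most $1/10$. The median is therefore accurate with probability at least $1-\delta$.

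A probe makes at most $\sum_k4kw_k\lesssim1$ queries in expectation, and $\mathsf{Core}$ makes $\lesssim N/\alpha$ probes. Once the unconditioned strings are drawn, all remaining queries are determined by internal coins, so two rounds suffice. Taking $N=2n$ and $c=c'+1$ completes the proof. ∎

To prove Lemma 4.1, we compare $Z^D$ with the ideal score
$$\zeta^D=\sum_u\lambda_k(x_u,p_u),$$
which uses the true marginals of $D_{x_S}$. Let $B_0=1000b^2N$. The next three lemmas are proved in Appendices C and D.

**Lemma 4.2.** *Fix $k$, and let $x\sim D$ and $S\sim\nu$. Then $\mathbb E[Z^D-\zeta^D]\lesssim\alpha k$. Moreover, $Z^D-\zeta^D$ and $(kA^D-B_0)_+$ are $(Nk,\alpha k)$-bounded.*

**Lemma 4.3.** *For each $k$, $\sum_x\mu(x)\,\mathbb E_S(\zeta^P-\zeta^Q)^2\lesssim Nk$.*

**Lemma 4.4.** *For every $x$ and $m$, with probability at least $1-5e^{-b}$ we have $|\bar X-\mathbb E[X\mid x]|\le\mathrm{rad}$.*

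Define the surrogate of $D$ by
$$\hat D(x)=\exp\big(-H\,\mathbb E[Z^D\mid x]-(N-n)\big),$$
where the expectation is over all the randomness of a probe.

**Lemma 4.5.** $\|D-\hat D\|_1\lesssim\sqrt\alpha$.

*Proof.* Let $G$ be any distribution, with entropy $\mathrm{Ent}(G)$, and let $x\sim G$. By (4), (1) and the chain rule for entropy,
$$H\,\mathbb E\zeta^G+N-n\in\mathrm{Ent}(G)+[0,N/K].\tag{5}$$

Given $x_S$, $k$ and $R$, each $c_u$ has a law $\mathrm{Bin}(k,r_u)$ and is independent of $x$. Put $r_u=1$ for $u\notin R$. The conditional mean of $Z^D$ is then $\sum_u\lambda_k(p^G_u,r_u)$, where $p_u^G$ are the marginals of $G_{x_S}$. By (3), $\mathbb E Z^D\ge\mathbb E\zeta^G$. Thus
$$\mathbb E_G[-\log\hat D]\ge\mathrm{Ent}(G).$$
Taking $G=\hat D/\|\hat D\|_1$ shows that $\|\hat D\|_1\le1$.

Now take $G=D$. By (5) and Lemma 4.2,
$$\sum_xD(x)\log\frac{D(x)}{\hat D(x)}\le\frac NK+H\,\mathbb E[Z^D-\zeta^D]\lesssim\alpha.$$
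Place the missing mass of $\hat D$ on an extra point and apply Pinsker's inequality. ∎

*Proof of Lemma 4.1.* Let
$$\hat\omega(x)=g(H\,\mathbb E[X\mid x])=\frac{2\min(\hat P(x),\hat Q(x))}{\hat P(x)+\hat Q(x)}.$$
Since $\hat\omega\le1$, Lemma 4.5 gives
$$\mathbb E_M|\hat\omega-\omega|\le\|M-(\hat P+\hat Q)/2\|_1+\|\min(\hat P,\hat Q)-\mu\|_1\lesssim\sqrt\alpha.$$

For $t\ge0$ we have $e^{-t}g(z)\le g(|z|+t)\le g(z)$. On the event of Lemma 4.4 it follows that
$$0\le\hat\omega-\mathsf{Overlap}(x,m)\le\hat\omega\min(1,2H\,\mathrm{rad}).$$
Writing $\mathtt{Bad}$ for the complement of that event,
$$|\mathsf{Overlap}(x,m)-\omega|\le2H\omega\,\mathrm{rad}+2|\hat\omega-\omega|+\mathbf 1[\mathtt{Bad}].\tag{6}$$
The last two terms have mean $\lesssim\sqrt\alpha$.

For one probe let $T=|X|+\sum_D(kA^D-B_0)_+$, and write
$$X=(Z^Q-\zeta^Q)+(\zeta^Q-\zeta^P)+(\zeta^P-Z^P).$$
We have $\mu\le P$, $\mu\le Q$ and $\sum_kkw_k\lesssim1$. Lemmas 4.2 and 4.3 therefore show that $T$ is $(N,\alpha)$-bounded under $\mu$. Writing $T_j\le T_j'+T_j''$ for the $m$ probes,
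$$\mathrm{rad}\lesssim\frac{N+(\sum_jT_j'^2)^{1/2}}m+\frac1m\sum_jT_j''.$$
Multiply by $\omega$ and use $\omega^2M\le\omega M=\mu$. Under $M$, the first term then has second moment $\lesssim(N^2+mN)/m^2\lesssim N/m$, and the second has mean $\lesssim\alpha$. Substituting in (6) proves the lemma. ∎

### 4.3 The Discrete Hypergrid $\Sigma^n$

The proofs depend on the alphabet only through $N=n|\Sigma|$, and each query leaves a coordinate either free or fixed to one symbol. We have thus also improved the $\tilde O(n^3|\Sigma|\log(1/\delta)/\varepsilon^5)$ hypergrid bound of Kumar et al.

**Theorem 4.6.** *On $\Sigma^n$, the guarantee of Theorem 1.1 holds with $\tilde O(n|\Sigma|\log(1/\delta)/\varepsilon^2)$ queries in two rounds, provided the oracles are $\eta$-accurate with $\eta\le\varepsilon^2/(\sqrt{n|\Sigma|}\log^c(4n|\Sigma|/\varepsilon))$.*

## 5 CONCLUSION

On the hypercube, polynomial-query distance estimation from $\eta$-accurate oracles is possible up to $\eta=\tilde\Theta(\varepsilon^2/\sqrt n)$, and nearly linearly many queries suffice in that range.

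Our lower bound for general subcube queries uses the exceptional subcubes that Definition 3.1 permits. We do not know whether more error can be tolerated when the oracle is accurate on every subcube. The best dependence of the tolerance on $|\Sigma|$ is also open.

## References

- T. Adar. Tight simulation of a distribution using conditional samples. arXiv:2506.18444, 2025.
- N. Anari, R. Gao and A. Rubinstein. Parallel sampling via counting. STOC, 2024.
- J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- R. Bhattacharyya and S. Chakraborty. Property testing of joint distributions using conditional samples. *ACM Transactions on Computation Theory*, 2018.
- C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing Bayesian networks. *IEEE Transactions on Information Theory*, 2020.
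- C. Canonne, D. Ron and R. Servedio. Testing probability distributions using conditional samples. *SIAM Journal on Computing*, 2015.
- S. Chakraborty, E. Fischer, Y. Goldhirsh and A. Matsliah. On the power of conditional samples in distribution testing. *SIAM Journal on Computing*, 2016.
- R. Frongillo, D. Kimpara and B. Waggoner. Proper losses for discrete generative models. arXiv:2211.03761, 2022.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- M. Jeon, S. Shin, D. Jeon and A. No. Information-theoretic discrete diffusion. arXiv:2510.24088, 2025.
- G. Kumar, K. S. Meel and Y. Pote. Distance estimation for high-dimensional discrete distributions. AISTATS, 2025. arXiv:2308.04264.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- E. Price, K. Tian, Z. Xun and Y. Zhu. Total variation distance estimation in autoregressive models. arXiv:2607.19510, 2026.
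- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- B. Uria, I. Murray and H. Larochelle. A deep and tractable density estimator. ICML, 2014.
- G. Valiant and P. Valiant. The power of linear estimators. FOCS, 2011.

## A Appendix

### A.1 Useful Inequalities

**Chernoff.** If $T$ is a sum of independent indicators, then $\Pr[T\ge t]\le2^{-t}$ for $t\ge6\,\mathbb E T$, and $\Pr[T\le\mathbb E T/2]\le e^{-\mathbb E T/8}$.

**Empirical Bernstein** (Audibert et al., 2009, Theorem 1). Let $T_1,\dots,T_m$ be i.i.d. in an interval of length $I$, with average $\bar T$ and $V=\frac1m\sum_j(T_j-\bar T)^2$. With probability at least $1-3e^{-b}$,
$$|\bar T-\mathbb E T_1|\le\sqrt{2Vb/m}+3Ib/m.$$

**Distances.** We have $d_{TV}^2\le d_H^2\le2d_{TV}$, and $\|D-D'\|_1^2\le2\,\mathrm{KL}(D\|D')$ (Pinsker). The quantity $d_H^2$ does not increase under processing. If two $d$-step processes have transition laws within $d_H^2\le\gamma$ after every history, then their laws are within $d_H^2\le d\gamma$.

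**Biased signs.** There is a constant $c_0>0$ such that, for $0\le a\sqrt r\le1$, the TV distance between $r$ independent fair signs and $r$ independent signs of mean $a$ is at least $c_0a\sqrt r$.

### A.2 Lower Bound

We prove Theorem 1.2. Notation introduced here is local to this subsection. Let $d=\lceil10\ell\rceil$, so that $2^{-d}\le(\varepsilon/(qn))^{10}$. We take $c_1$ small, which forces $n$ to be large, and $c_2$ large. Unused coordinates are fixed to zero.

In each part we construct a distribution $P$ with an exact oracle, and a random distribution $Q$ with an admissible oracle, such that:

1. $d_{TV}(P,Q)>2\varepsilon$ with probability at least $0.99$.
2. Averaged over $Q$, the transcripts on $(P,P)$ and $(P,Q)$ are within TV distance $0.02$.

On $(P,Q)$, a correct algorithm would then output at most $\varepsilon$ with probability at least $2/3-0.02$. It would also output more than $\varepsilon$ with probability at least $0.66$, a contradiction.

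**Part (a).** *The codes.* Let $r=\lfloor\sqrt n/2\rfloor\ge d$, and form $r$ blocks of $4r$ coordinates. Give block $j$ an $(r+j)\times4r$ matrix $G_j$ over $\mathbb F_2$, with row space $\mathcal C_j$. For $S\subseteq[n]$, let $S_j$ be its part in block $j$, and put
$$e_j(S)=r+j-\mathrm{rank}(G_j|_{S_j}).$$
Call block $j$ *exposed* if $1\le e_j(S)\le d$. Call it *deficient* if $|S_j|>r+j+d$ and $e_j(S)\ge1$. An exposed block is either deficient or satisfies $\big||S_j|-r-j\big|\le d$.

Let $S^t$ contain each coordinate independently with probability $t/n$. A uniformly random $G_j$ lacks full row rank with probability at most $2^{-2r}$. For a fixed $S$, it makes block $j$ deficient with probability at most $2^{-d}$. By Markov's inequality we can fix matrices of full row rank such that
$$\sum_{t<n}\sum_j\Pr[\text{block $j$ is deficient for }S^t]\le1.$$

The sizes $|S^t_j|$ have the same law for all $j$, so the expected number of exposed blocks is at most $(2d+1)+1\le3d$. Blocks are exposed independently, and $\Pr[|S^t|=t]\ge1/(n+1)$. Hence a uniform set of size $t$ exposes $18d$ or more blocks with probability at most $(n+1)2^{-18d}\le\varepsilon^4/n$.

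*The distributions.* Let $P$ be uniform on $\prod_j\mathcal C_j$, and put $a=3\varepsilon/(c_0\sqrt r)\le1/(2\sqrt r)$. Draw independent fair signs $\xi_j(z)$ for $z\in\mathcal C_j$. Under $Q$ the blocks are independent, and block $j$ has weights proportional to $1+a\xi_j(z)$.

Each code has at least $2^d$ words. By Chebyshev's inequality, with probability at least $0.99$ every average $\bar\xi_j$ has absolute value at most $\varepsilon/(10r)$. The sign of block $j$ has mean $\bar\xi_j$ under $P$ and $(\bar\xi_j+a)/(1+a\bar\xi_j)$ under $Q$. These are then within $\varepsilon/(5r)$ of $0$ and $a$ respectively. So $d_{TV}(P,Q)\ge3\varepsilon-\varepsilon/5>2\varepsilon$.

*The oracle.* The two distributions have the same support. On subcubes of mass zero, both oracles return the same fixed string. On any other subcube, block $j$ has $2^{e_j(S)}$ consistent codewords. The oracle for $Q$ samples the blocks independently, choosing uniformly among these codewords if $e_j(S)\le d$, and from the true conditional law otherwise.

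Only exposed blocks incur error, and each contributes at most $16a^2$ to $d_H^2$. Except with probability $\varepsilon^4/n$, the error is therefore at most $288da^2=O(\varepsilon^2\ell/\sqrt n)$. This is the required accuracy.

*The transcripts.* When $e_j(S)>d$, implement the oracle by rejection sampling: propose a uniform consistent codeword $z$ and accept it with probability $(1+a\xi_j(z))/2$. Compare this with the process that draws a fresh sign for every proposal. In that process acceptance is a fair coin independent of $z$, so the answers are exact answers for $P$.

The two processes can be coupled to agree until a proposal is repeated within a block. The second makes more than $200qr$ proposals with probability at most $0.01$. A repetition among the first $200qr$ has probability at most $(200qr)^22^{-d}\le0.01$. This proves (a).

**Part (b).** Form $r=\lfloor n/2\rfloor$ consecutive pairs of bits $(y,z)$. Under $P$ all bits are independent, $y$ is fair and $\Pr[z=1]=\beta$. Give every sequence $w$ of pairs an independent fair sign $\xi(w)$. Under $Q$, the pair following $w$ has probability
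$$P(y,z)\big(1+a\,\xi(w)(-1)^yz\big).$$
For fixed $\xi$, the $r$ statistics $\xi(w)(-1)^yz$ are i.i.d. under each distribution. We use two settings.

- For Hellinger error, take $\beta=1$ and $a=3\varepsilon/(c_0\sqrt r)$. The bound for biased signs gives $d_{TV}(P,Q)\ge3\varepsilon$.
- For TV error, take $\beta=12\varepsilon/r$ and $a=1$. The value $-1$ never occurs under $Q$. Under $P$ it occurs with probability $1-(1-\beta/2)^r\ge3\varepsilon$.

Given a prefix, the oracle for $P$ completes it with independent bits as above. The oracle for $Q$ does the same for the rest of the current pair and the next $d$ pairs (or all that remain), and then continues by the rule for $Q$. In the first setting its squared Hellinger error is at most $da^2=O(\varepsilon^2\ell/n)$. In the second its TV error is at most $(d+1)\beta=O(\varepsilon\ell/n)$.

The sequence reached after these $d$ pairs is a prefix of an earlier answer with probability at most $q2^{-d}$. If it is not, every sign consulted afterwards is fresh, and averaging over a fresh sign gives the rule for $P$. The transcripts are thus within distance $q^22^{-d}\le0.02$. ∎

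## B Proofs of Lemmas 3.2 and 3.3

Reveal the coordinates of $x\sim D$ in a uniformly random order. Time $t$ is the moment when $t$ coordinates are known, and step $t$ reveals the next one. For each literal, the conditional probability $p_u$ is a martingale that ends at $x_u$.

*Proof of Lemma 3.2.* The function $\varphi(p)=\theta/(p+\theta)$ takes values in $[0,1]$, and
$$\varphi(p')-\varphi(p)-\varphi'(p)(p'-p)=\frac{\theta(p'-p)^2}{(p+\theta)^2(p'+\theta)}.$$
When the coordinate of $v$ is revealed, with probability $p_v$ the literal $v$ is satisfied and $p_u$ moves to $p_{uv}/p_v$. Sum the expected increments of $\varphi(p_u)$ over all steps and all $N$ literals. By (1) and $H\ge1$,
$$\mathbb E\sum_{u,v:\ p_v>0}\frac{\theta\,C_{uv}^2}{(p_u+\theta)^2(p_{uv}+\theta p_v)}\le N.\tag{7}$$
The omitted terms have $C_{uv}=0$. If $p_u,p_v\le\theta$, the denominator is at most $8\theta^2(|C_{uv}|+\theta^2)$. This gives the bound on $\Gamma_\theta$.

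For $\Phi$, assign to $u$ the smallest $\vartheta\in\{1,\frac12,\frac14,\dots\}$ with $\vartheta\ge\max(p_u,1/K)$. The $(u,v)$ term of (7) at $\vartheta$ is at least $C_{uv}^2/(8\vartheta p_v)$, which is at least $1/16$ of the corresponding term of $\Phi$. Summing (7) over the at most $1+\log_2K$ values of $\vartheta$ finishes the proof. ∎

*Proof of Lemma 3.3.* We may assume $\tau<n$, so that $24b|\Sigma|\theta<1$. Divide the times $0,\dots,n-1$ into windows of length $l=\lfloor1/(|\Sigma|\theta)\rfloor\ge1/(2|\Sigma|\theta)$. The last window may be shorter.

Call a step a *surprise* if the satisfied literal it reveals had $p_u\le2\theta$. Call a time *calm* if $s_{2\theta}\le\tau/2$. Time $n$ is calm. Let $I$ be the number of surprises in a given window.

*Surprises are few.* Given the revealed history, a step is a surprise with probability at most $2|\Sigma|\theta$. Hence $\mathbb E e^I\le e^4$, and $\Pr[I\ge2b]\le e^{-b}$.

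*Calm times are frequent.* Given $x$ and the order so far, a step taken at a non-calm time is a surprise with probability at least $\tau/(2n)$. For a full window this gives
$$\mathbb E\big[e^{-I}\mathbf 1[\text{no calm time in the window}]\big]\le e^{-l\tau/(4n)}\le e^{-3b}.$$
So the probability that it has no calm time and $I<2b$ is at most $e^{-b}$. Outside an event of probability $2ne^{-b}$, every window therefore has fewer than $2b$ surprises, and every full window has a calm time.

*Upcrossings are few.* Let $U_u$ count the passages of $p_u$ from at most $\theta$ to above $2\theta$. Let $t_j$ be the first time at which $p_u\le\theta$ after $j-1$ such passages. The maximal inequality for nonnegative martingales gives $\Pr[t_j<\infty]\le2^{1-j}$. Optional stopping gives $\Pr[x_u=1\mid t_j<\infty]\le\theta$. Hence $U=\sum_ux_uU_u$, summed over all $N$ literals, has $\mathbb E U\le2N\theta$.

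*Combining the bounds.* Call a window *crowded* if $s_\theta>\tau$ at one of its times. Outside the exceptional event, such a time is followed by a calm time in the next window. If the next window is short or absent, we use time $n$ instead. Between the two times, at least $\tau/2$ satisfied literals make a passage. These time intervals are disjoint for windows of the same parity. So at most $4U/\tau$ windows are crowded.

Now count the steps at which $s_\theta>\tau$ and the revealed satisfied literal has $p_u\le\theta$. Each is a surprise in a crowded window. By (1),
$$H\,\mathbb E\big[s_\theta\mathbf 1[s_\theta>\tau]\big]\le\frac{16bN\theta}\tau+2n^2e^{-b}\lesssim\frac{N\theta}\tau,$$
where we used $N\theta/\tau\ge1/K$. The second claim follows by applying the first to each term of
$$s^2\mathbf 1[s>\tau]=\tau s\mathbf 1[s>\tau]+\int_\tau^ns\mathbf 1[s>t]\,dt$$
and using $n/\tau\le K$. ∎

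## C Proof of Lemma 4.2

Fix $k$ and drop the superscript $D$. Put $\theta=b/k$, $\bar\theta=b/\bar k\ge\theta$ and $\tau=\tau_k=1000bN\bar\theta/\alpha$. Given $(\rho,R)$, the string $x$ has law $D_\rho$ and is independent of the main samples.

Call $(\rho,R)$ *good* if $d_H^2(\tilde D_\rho,D_\rho)\le\eta$ and, among free literals,
$$\{u:p_u\le\bar\theta\}\subseteq R\subseteq\{u:p_u\le40\bar\theta\}.$$

We have $\eta\le2/k_0\le\bar\theta/50$. So when the Hellinger bound holds, the marginals $\tilde p_u$ of $\tilde D_\rho$ satisfy $|\sqrt{\tilde p_u}-\sqrt{p_u}|\le\sqrt{\bar\theta}/7$. The mean pilot count is then at most $2b$ if $p_u\le\bar\theta$, and at least $24b$ if $p_u>40\bar\theta$. By the Chernoff bounds,
$$\Pr[\text{not good}]\le\eta^2+Ne^{-b}\le2\alpha/N.\tag{8}$$

For a string $y$, define $Y(y)\in\{0,1\}^R$ to be $(y_u)_{u\in R}$ if $y$ would be retained, and $0$ otherwise. Let $r$ and $\tilde C$ be the mean and covariance matrix of $Y$ under $\tilde D_\rho$. Put
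$$z_u=r_u-p_u,\qquad\Delta=\sum_{u\in R}\frac{z_u^2}{\theta+p_u+r_u},\qquad L=\{u\in R:p_u,r_u\le2\theta\}.$$
A subscript $L$ restricts a vector or matrix to $L$. Write $\mathbb E^*[T]=\mathbb E[T\,\mathbf 1[\text{good}]]$.

**Claim C.1.** $\mathbb E^*\Delta\lesssim\alpha$ *and* $\mathbb E^*\|\tilde C_L\|_F^2\lesssim N/k$.

*Proof.* Fix a good pair. All vectors and matrices in this proof are indexed by $R$. For $y\sim D_\rho$, let
$$\pi=\Pr[y\text{ is discarded}],\qquad\gamma_u=\Pr[y\text{ is discarded and }y_u=1].$$
The number of literals of $R$ satisfied by $y$ is at most its value of $s_{40\bar\theta}$. Lemma 3.3 therefore gives
$$\mathbb E^*\|\gamma\|_1\lesssim N\bar\theta/\tau\le\alpha.\tag{9}$$
Also $\|p\|_1\le40N\bar\theta\le\tau$, so $\pi\|p\|_1\le\pi\tau\le\|\gamma\|_1$.

Let $V(y)=Y(y)-p$. Treating retained and discarded strings separately,
$$\mathbb E_{D_\rho}V=-\gamma,\qquad\mathbb E_{D_\rho}VV^\top\preceq C+\pi pp^\top.\tag{10}$$
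Write $\sqrt{\tilde D_\rho}=\sqrt{D_\rho}+h$, so that $\|h\|_2^2\le\eta$. Expanding the square in $z=\sum_y\tilde D_\rho(y)V(y)$ gives
$$z=-\gamma-\|h\|_2^2\,p+\beta+\chi,$$
where
$$\beta=\sum_yh(y)^2Y(y),\qquad\chi=2\sum_yh(y)\sqrt{D_\rho(y)}\,V(y).$$

For a vector $t$, let $\Psi(t)=\sum_u\min(|t_u|,t_u^2/(\theta+p_u))$. Then $\Delta\le\Psi(z)$, and $\Psi(z)$ is at most 16 times the sum of $\Psi$ over the four terms. We bound these in turn.

- We have $\Psi(\gamma)\le\|\gamma\|_1$, which (9) controls.
- We have $\Psi(\|h\|_2^2\,p)\le\eta^2n\le\alpha$.
- Since $\beta_u\le\eta$ and $\|\beta\|_1\le\eta\tau$, we have $\Psi(\beta)\le\eta\tau\min(1,\eta k)\le\eta^2\tau\bar k\lesssim\alpha$.
- Let $F=\mathrm{diag}((\theta+p_u)^{-1/2})$. By Cauchy–Schwarz and (10),
$$\Psi(\chi)\le\|F\chi\|_2^2\le4\eta\,\|F(C+\pi pp^\top)F\|_{\mathrm{op}}\le4\eta\big(\sqrt\Phi+\|\gamma\|_1\big).$$
By Lemma 3.2 and (9), $\mathbb E^*\Psi(\chi)\lesssim\eta\sqrt N=\alpha$.

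This proves the first bound.

For the second, $\tilde D_\rho\le2D_\rho+2h^2$ and (10) imply
$$0\preceq\tilde C_L\preceq2C_L+2\pi p_Lp_L^\top+2\sum_yh(y)^2V_L(y)V_L(y)^\top.$$
The Frobenius norm is monotone on positive semidefinite matrices, so it suffices to bound the three terms.

- We have $\|C_L\|_F^2\le(1+4\theta^2)\Gamma_{2\theta}$, which has mean $\lesssim N/k$.
- We have $\|\pi p_Lp_L^\top\|_F^2\le\pi\|p_L\|_1^2\le2N\theta\|\gamma\|_1$, which has mean $\lesssim N/k$ by (9).
- Since $\|V(y)\|_2^2\le2\tau$, the last sum has Frobenius norm at most $2\eta\tau$, and $(\eta\tau)^2\lesssim N/\bar k^2$. Finally $\bar k^2\ge k$, because $k_0^2\ge N/\alpha^2\ge K$. ∎

Since $\|z_L\|_2^2\le5\theta\Delta$, the claim gives
$$\mathbb E^*\|z_L\|_2^2\lesssim\alpha/k.\tag{11}$$

On good pairs, define
$$T_0=\sum_{u\in R\setminus L}|f_k(x_u,c_u)|+\sum_{u\notin L}|\lambda_k(x_u,p_u)|,$$
$$T_1=\sum_{u\in L}\big(\lambda_k(x_u,r_u)-\lambda_k(x_u,p_u)\big),\qquad T_2=\sum_{u\in L}\big(f_k(x_u,c_u)-\lambda_k(x_u,r_u)\big).$$
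On other pairs put $T_0=2kN$ and $T_1=T_2=0$. In all cases $|Z-\zeta-T_1-T_2|\le T_0$.

**The remainder $T_0$.** By (8), pairs that are not good contribute at most $4\alpha k$ to $\mathbb E T_0$. Now fix a good pair.

For $t\in\{0,1\}$ and $s>\theta$, we have $|\lambda_k(t,s)|\le k(1-s)^{k-1}\le ke^{-b/2}$. Also $f_k(t,\cdot)$ has constant sign, so $\mathbb E|f_k(t,c_u)|=|\lambda_k(t,r_u)|$. Hence the literals outside $R$, together with those in $R$ having $\min(p_u,r_u)>\theta$, contribute at most $2Nke^{-b/2}\le\alpha k$.

Any other literal outside $L$ has $\min(p_u,r_u)\le\theta$ and $\max(p_u,r_u)>2\theta$. Its term in $\Delta$ is at least $\max(p_u,r_u)/8$. Its expected contribution to $T_0$ is at most $2(1+kp_u)\le4k\max(p_u,r_u)$. These literals thus contribute at most $32k\Delta$ in total. Therefore $\mathbb E T_0\lesssim\alpha k$.

**The bias $T_1$.** By (3) and (11), $\mathbb E T_1\le k^2\,\mathbb E^*\|z_L\|_2^2\lesssim\alpha k$.

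For the second moment we use (2). A term with $x_u=0$ has absolute value at most $2\theta k^2|z_u|$. So the square of the sum of these terms is $\lesssim Nk^2\|z_L\|_2^2$.

A term with $x_u=1$ has absolute value at most $\min(k,k^2|z_u|)$, and there are at most $s_{2\theta}$ such terms. With $\tau'=48bN\theta$, the square of their sum is at most
$$\tau'k^4\sum_{u\in L}x_uz_u^2+k^2s_{2\theta}^2\mathbf 1[s_{2\theta}>\tau'].$$
Using $p_u\le2\theta$ on $L$, (11) and Lemma 3.3, we obtain $\mathbb E T_1^2\lesssim Nk$.

**The fluctuation $T_2$.** Condition on $x$ and a good pair. Let $Y^1,\dots,Y^k$ be the vectors of the main samples. Expand the symmetric function $f_k(x_u,\sum_jY_u^j)$ as a multilinear polynomial:
$$f_k(x_u,c_u)=\sum_{I\subseteq[k]}\phi_{u,|I|}\prod_{j\in I}(Y^j_u-r_u).$$
Here $\phi_{u,0}=\lambda_k(x_u,r_u)$, and (2) gives $\phi_{u,1}=(k-1)(1-r_u)^{k-2}(r_u-x_u)$. The samples are independent, so $T_2$ has conditional mean zero and conditional second moment
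$$\sum_{u,v\in L}\sum_{d=1}^k\binom kd\phi_{u,d}\,\phi_{v,d}\,\tilde C_{uv}^{\,d}.$$

Let $\sigma_u^2=r_u(1-r_u)$. The sum $\sum_{d\ge2}\binom{k-2}{d-2}\phi_{u,d}^2\sigma_u^{2(d-2)}$ is the mean square of the mixed difference of the polynomial in its first two variables. It is therefore at most $4(1+kx_u)^2$. We also have $\binom kd\le k^2\binom{k-2}{d-2}$ and $|\tilde C_{uv}|\le\sigma_u\sigma_v$. By Cauchy–Schwarz, for each $u,v$ the terms with $d\ge2$ total at most
$$4k^2\tilde C_{uv}^2(1+kx_u)(1+kx_v).$$

Now average over $x\sim D_\rho$. On $L$ we have $|\tilde C_{uv}|\le2\theta\lesssim1/k$, and
$$\mathbb E(r_u-x_u)(r_v-x_v)=C_{uv}+z_uz_v,\qquad\mathbb E(1+kx_u)(1+kx_v)\lesssim1+k^2|C_{uv}|.$$
Consequently
$$\mathbb E[T_2^2\mid\rho,R]\lesssim k^3\sum_{u,v\in L}|\tilde C_{uv}C_{uv}|+k^2\|\tilde C_L\|_F^2+Nk^2\|z_L\|_2^2.$$

Let $t_{uv}=C_{uv}^2/(|C_{uv}|+4\theta^2)$ be the $(u,v)$ term of $\Gamma_{2\theta}$. If $|C_{uv}|\ge4\theta^2$, then $|C_{uv}|\le2t_{uv}$, so $k^3|\tilde C_{uv}C_{uv}|\lesssim k^2t_{uv}$. Otherwise $C_{uv}^2\le8\theta^2t_{uv}$, so
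$$k^3|\tilde C_{uv}C_{uv}|\le k^2\tilde C_{uv}^2+k^4C_{uv}^2\lesssim k^2(\tilde C_{uv}^2+t_{uv}).$$
Lemma 3.2, Claim C.1 and (11) now give $\mathbb E T_2^2\lesssim Nk$. The bounds on $T_0,T_1,T_2$ prove both assertions about $Z-\zeta$.

**The count $A$.** On pairs that are not good, $kA\le T_0$. On a good pair with $k\le k_0$, we have $\bar\theta=\theta$ and so $A\le s_{40\theta}$. On a good pair with $k>k_0$, the literals of $L$ contribute at most $s_{2\theta}$ to $A$, and any other literal of $R$ contributes at most $2|f_k(x_u,c_u)|$ to $kA$. In all cases,
$$(kA-B_0)_+\le k\,s_{40\theta}\mathbf 1[s_{40\theta}>B_0/k]+2T_0.$$
Since $B_0/k=1000bN\theta$, Lemma 3.3 applies, and the first term has second moment $\lesssim k^2N\theta\lesssim Nk$. ∎

## D Proofs of Lemmas 4.3 and 4.4

*Proof of Lemma 4.3.* Only restrictions with positive mass under both distributions matter. Let $p_u,q_u$ be the marginals of $P_\rho,Q_\rho$, and put $\mathcal H(\rho)=\sum_u(\sqrt{p_u}-\sqrt{q_u})^2$.

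Consider $\sum_\rho\sqrt{P(\rho)Q(\rho)}\in[0,1]$, where $\rho$ ranges over assignments to $S$. Adding a coordinate $i$ to $S$ decreases it by
$$\frac12\sum_\rho\sqrt{P(\rho)Q(\rho)}\sum_{u\text{ on coordinate }i}(\sqrt{p_u}-\sqrt{q_u})^2.$$
Telescoping along a random order and applying (1),
$$\mathbb E_S\sum_\rho\sqrt{P(\rho)Q(\rho)}\,\mathcal H(\rho)\le2.\tag{12}$$

Let $\theta=b/k$, and split the terms of $\zeta^P-\zeta^Q$ into three groups.

*Terms with $x_u=0$.* By (2), $\sqrt{r/k}\,|\partial_r\lambda_k(0,r)|\le(kr)^{3/2}e^{2-kr}=O(1)$. Each term is therefore $O(\sqrt k\,|\sqrt{p_u}-\sqrt{q_u}|)$, and the square of their sum is $O(Nk\mathcal H(\rho))$. Since $\mu(\rho)\le\sqrt{P(\rho)Q(\rho)}$, (12) bounds the contribution by $O(Nk)$.

*Terms with $x_u=1$ and $\min(p_u,q_u)>\theta$.* Their sum has absolute value at most $nke^{-b}\le1$.

*The other terms with $x_u=1$.* Let $s^P,s^Q$ be the values of $s_\theta$ for $P$ and $Q$. There are at most $s^P+s^Q$ of these terms. By (2), each has absolute value at most $k\min(1,|\log(p_u/q_u)|)$. With $\tau=24bN\theta$, the square of their sum is at most
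$$2\tau k^2\sum_{u:\,x_u=1}\log^2\frac{p_u}{q_u}+4k^2\sum_{D\in\{P,Q\}}(s^D)^2\mathbf 1[s^D>\tau].$$
The second part integrates to $\lesssim Nk$, by $\mu\le D$ and Lemma 3.3. For the first, the strings consistent with $\rho$ that satisfy $u$ have $\mu$-mass at most $\sqrt{P(\rho)Q(\rho)p_uq_u}$. The inequality between the geometric and logarithmic means gives
$$\sqrt{pq}\,\log^2(p/q)\le4(\sqrt p-\sqrt q)^2.$$
By (12), the first part integrates to at most $16\tau k^2\lesssim Nk$. ∎

*Proof of Lemma 4.4.* Fix $x$. Since $-N\le Z^D\le kA^D$, we have $|X|\le W+N$. We first show that, for every $B\ge N$,
$$\mathbb E\big[W\mathbf 1[W>B]\big]\le(4+2\log K)\,B\,\Pr[W>B].\tag{13}$$

Fix $S$ and, for each oracle, infinite streams of pilot and main samples. Let the probe with parameter $k$ use initial segments of these streams, and let $a_k\le2n\le N$ be its value of $A^P+A^Q$.

The sequence $a_k$ is nonincreasing. Up to $k_0$, the sets $R$ shrink as the pilot grows. From $k_0$ onwards, $R$ and $\tau_k$ are fixed, the condition $c_u=0$ can only remove literals, and the counts $c_u$ grow with $k$.

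Let $w$ be the total weight $\sum w_k$ of the indices with $ka_k>B$. The indices with $B<ka_k\le2B$ contribute at most $2Bw$ to $\sum_kw_kka_k$.

Suppose some index has $ka_k>2B$. Let $k_1$ be the first, and put $a=a_{k_1}$. The indices $k\ge k_1$ contribute at most $a(1+\log K)$. Every integer in $(B/a,k_1]$ is at least 2 and is counted in $w$, so
$$w\ge\frac1{\lfloor B/a\rfloor}-\frac1{k_1}\ge\frac a{2B}.$$
The total contribution of the indices with $ka_k>B$ is thus at most $(4+2\log K)Bw$. Averaging over $S$ and the streams proves (13).

Now let $B$ be the least number that is at least $N$ and satisfies $\Pr[W>B]\le b/m$. Put $W^*=N+\max_jW_j$. The following three events hold together with probability at least $1-5e^{-b}$.

1. $B\le W^*$. Indeed, either $B=N$ or $\Pr[W\ge B]>b/m$.
2. At most $6b$ probes have $W_j>B$, by the Chernoff bound.
3. The average of the variables $X_j\mathbf 1[W_j\le B]\in[-2B,2B]$ is within $\big((2b\sum_jX_j^2)^{1/2}+12bB\big)/m$ of its mean, by the empirical Bernstein bound.

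On these events, restoring the probes with $W_j>B$ changes the average by at most $6bW^*/m$. By (13), it changes the mean by at most $2\,\mathbb E[W\mathbf 1[W>B]]\le b^2B/m$. Hence
$$|\bar X-\mathbb E[X\mid x]|\le\frac{(2b\sum_jX_j^2)^{1/2}+(b^2+18b)W^*}m\le\mathrm{rad}.\qquad∎$$
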